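\documentclass[10pt,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{assumption}[definition]{Assumption}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\dx}{\,\mathrm{d}x}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kmin}{k_{\min}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\sadm}{\sigma_{\mathrm{adm}}}
\newcommand{\scard}{\sigma_{\mathrm{card}}}
\newcommand{\sexp}{\sigma_{\mathrm{exp}}}
\newcommand{\Ccard}{C_{\mathrm{card}}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}

\begin{document}

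\title{$\Hm$-inverses for polyharmonic-type RBF interpolation: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Angleitner, Faustmann and Melenk proved that the main block of the inverse interpolation matrix has exponentially accurate $\Hm$-matrix approximations for a class of radial basis functions containing the polyharmonic splines. We give a short, self-contained proof of their theorem, which tests the equation of the interpolant once, with an exponential weight. Under their hypotheses, the proof also improves the rate in the block rank $r$ from $\exp(-cr^{1/(d+1)})$ to $\exp(-cr^{1/d})$, where $d$ is the space dimension.
\end{abstract}

\maketitle

\section{Introduction}

Interpolation by radial basis functions (RBFs) is a standard way to reconstruct a function from scattered data, \cite{Wen05}. For kernels such as the polyharmonic splines of \cite{Duc77}, it requires the solution of a dense linear system. The arithmetic of $\Hm$-matrices, \cite{Hac15}, can only invert such a system efficiently if the blocks of the inverse that couple well-separated clusters of points are close to matrices of low rank.

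For finite element matrices, this property goes back to \cite{BH03}; see also \cite{FMP15}. For RBFs that are fundamental solutions of operators $\sum_l\sigma_l(-\Delta)^l$, in the sense of Assumption~\ref{A:phi} below, it is the main theorem of Angleitner, Faustmann and Melenk, \cite[Theorem 2.18]{AFM23}. Theirs is the only proof of that theorem known to us. It passes from the matrix to spaces of locally harmonic functions and establishes a higher-order Caccioppoli inequality for them. It then composes a cut-off operator, a partition of unity approximation and an orthogonal projection, and iterates this composition over nested boxes. The resulting rate in the block rank $r$ is $\exp(-cr^{1/(d+1)})$. In the related problem of approximating solutions of elliptic PDEs locally, Ma, \cite{Ma26}, raised the exponent to $1/d$. For second-order equations in dimension $d\geq2$, Hauck, Ma and Peterseim, \cite{HMP26}, recently gave a short proof of the exponent $1/(d-1)$ (see also the manuscript of Jin cited there). They combine a Caccioppoli estimate on each of many layers with the determinant argument of \cite{LW00}.

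The aim of this note is to prove the theorem of \cite{AFM23} without approximation operators, Caccioppoli inequalities or an iteration over layers. Let $\bs S$ be the main block of the inverse, $u$ the interpolant of a data vector $\bs y$, and $a(\cdot,\cdot)$ the energy form. For a smooth weight $w$ that equals $1$ outside a bounded set, one has
\begin{equation*}
a(u,wu)=\ip{\bs S\bs y}{\bs W\bs y},\qquad \bs W:=\mathrm{diag}(w(x_1),\dots,w(x_N)).
\end{equation*}
We take a weight that equals $e^{2\varepsilon L}$ on one cluster and $1$ on the other. After $\mathcal O(L^d)$ linear conditions have been imposed on $\bs y$, the Poincar\'e inequality shows, cube by cube, that the left-hand side is nonnegative. Choosing $\bs y$ as a combination of singular vectors of the block, we read off that all but $\mathcal O(L^d)$ of its singular values are at most $2e^{-\varepsilon L}\|\bs S\|_2$. This gives the rate $\exp(-cr^{1/d})$, and the separation distance of the points enters only through $\|\bs S\|_2$.

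The ingredients have well-known origins. Exponential weights are the method of Combes--Thomas and Agmon, \cite{CT73,Agm82}. That vanishing local averages force exponential decay is the principle behind the localized orthogonal decomposition, \cite{MP14}. See \cite{HZ17} for higher-order operators, and \cite{HNW10}, which builds on work of Matveev, for the similar decay of Lagrange functions. Such decay was used to bound $n$-widths in \cite[Section 6.3]{FHKP24}. The closest argument is that of \cite{HMP26}, which also imposes vanishing cell averages on a span of leading singular functions and applies the Poincar\'e inequality on each cell. Finally, the energy identity and the bump functions in Section~\ref{S:rep} are classical and appear in \cite{AFM23}, as does the idea of testing with a smooth multiple of the interpolant. Our contribution is the direct route from one weighted inequality to the singular values, Lemmas~\ref{L:pos} and~\ref{L:svd}.

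The note is organized as follows. Section~\ref{S:main} fixes the setting and states the result, Theorem~\ref{T:main}. Section~\ref{S:proof} contains the complete proof, which takes from the literature only three textbook facts on Sobolev spaces.

A word on notation: $A\lesssim B$ means $A\leq CB$ with a constant $C$ that depends only on the dimension $d$ and the order $k$. Matrices and vectors are set in boldface, $\ip{\cdot}{\cdot}$ is the Euclidean inner product, and $\|\cdot\|_2$ is the Euclidean or spectral norm. The singular values of a matrix $\bs G$ are $s_1(\bs G)\geq s_2(\bs G)\geq\dots$, continued by zeros. Cubes are open and axis-parallel, and functions are real-valued.

\section{Main results}\label{S:main}

\subsection{The interpolation problem}

We use the framework of \cite[Section 2]{AFM23}, leaving out the hypotheses that our proof does not need.

\begin{definition}\label{D:V}
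Let $d,k\in\N$ with $k>d/2$, let $\kmin\in\{0,\dots,k\}$, and fix numbers $\sigma_{\kmin},\dots,\sigma_k\geq0$, of which the first and the last are positive. The \emph{native space} is
\begin{equation*}
V:=\{v\in L^1_{\mathrm{loc}}(\R^d)\,|\,\D^\alpha v\in L^2(\R^d)\text{ for }\kmin\leq|\alpha|\leq k\},
\end{equation*}
and $P\subseteq V$ is the space of polynomials of degree less than $\kmin$. For measurable $\Omega\subseteq\R^d$, put
\begin{equation*}
a_\Omega(u,v):=\sum_{l=\kmin}^k\sigma_l\sum_{|\alpha|=l}\frac{l!}{\alpha!}\int_\Omega\D^\alpha u\,\D^\alpha v\dx,\qquad |v|_{a,\Omega}:=a_\Omega(v,v)^{1/2}.
\end{equation*}
The index $\Omega$ is dropped if $\Omega=\R^d$.
\end{definition}

Each form $a_\Omega$ is symmetric and positive semi-definite, so it obeys the Cauchy--Schwarz inequality. It vanishes when one of its arguments lies in $P$.

\begin{definition}\label{D:points}
The \emph{interpolation points} are $N\geq2$ distinct points $x_1,\dots,x_N\in\R^d$ such that no nonzero $p\in P$ vanishes at all of them. We write
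\begin{equation*}
\hmin:=\frac12\min_{m\neq n}\|x_m-x_n\|_2,\qquad E_Nv:=(v(x_n))_{n=1}^N\quad\text{for }v\in C^0(\R^d).
\end{equation*}
\end{definition}

Given $\bs y\in\R^N$, one seeks a function $u$ with $E_Nu=\bs y$ that is made up of a polynomial in $P$ and translates of a basis function $\varphi$.

\subsection{The fundamental solution}

Let $\bs C:=\{\bs c\in\R^N\,|\,\ip{\bs c}{E_Np}=0\text{ for all }p\in P\}$. The following hypothesis is \cite[Assumption 2.9]{AFM23}.

\begin{assumption}\label{A:phi}
The function $\varphi\colon\R^d\to\R$ is continuous and has two further properties:
\begin{enumerate}
\item For all $x_0\in\R^d$ and $v\in C_0^\infty(\R^d)$,
\begin{equation*}
\int_{\R^d}\varphi(x-x_0)\sum_{l=\kmin}^k\sigma_l(-\Delta)^lv(x)\dx=v(x_0).
\end{equation*}
\item For all $\bs c\in\bs C$, the function $\sum_{n=1}^N\bs c_n\varphi(\cdot-x_n)$ lies in $V$.
\end{enumerate}
\end{assumption}

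The standard examples are the polyharmonic splines, for the operator $(-\Delta)^k$, and the Mat\'ern functions, for $(b^2-\Delta)^k$ with $b>0$.

\subsection{The linear system}

\begin{definition}\label{D:matrix}
Let $(\pi_j)_j$ be a basis of $P$, and set $\bs A:=(\varphi(x_m-x_n))_{m,n}$ and $\bs B:=(\pi_j(x_n))_{j,n}$. The \emph{interpolation matrix} is
\begin{equation*}
\begin{pmatrix}\bs A&\bs B^T\\ \bs B&\bs 0\end{pmatrix},
\end{equation*}
to be read as $\bs A$ if $P=\{0\}$. We denote by $\bs S\in\R^{N\times N}$ the upper left block of its inverse.
\end{definition}

The inverse exists by Lemma~\ref{L:S} below. In \cite{AFM23}, the block $\bs S$ is called $\bs S_{11}$.

\subsection{Hierarchical matrices}

For $I\subseteq\{1,\dots,N\}$, let $X_I:=\{x_n\,|\,n\in I\}$.

\begin{definition}\label{D:partition}
Let $\sadm,C_{\BP}>0$. A pair $(I,J)$ of nonempty, disjoint subsets of $\{1,\dots,N\}$ is \emph{admissible} if
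\begin{equation*}
\diam(X_I)\leq\sadm\dist(X_I,X_J).
\end{equation*}
A \emph{sparse hierarchical block partition} is a set $\BP$ of pairs $(I,J)$, with a distinguished subset $\BP_{\mathrm{adm}}$ of admissible pairs, such that the blocks $I\times J$ partition $\{1,\dots,N\}^2$ and
\begin{equation}\label{E:blocks}
\forall\bs G\in\R^{N\times N}:\qquad\|\bs G\|_2\leq C_{\BP}\ln(N)\max_{(I,J)\in\BP}\|\bs G|_{I\times J}\|_2.
\end{equation}
For $r\in\N$, the set $\Hm(\BP,r)$ of \emph{$\Hm$-matrices} consists of all $\bs M\in\R^{N\times N}$ with $\operatorname{rank}(\bs M|_{I\times J})\leq r$ for every $(I,J)\in\BP_{\mathrm{adm}}$.
\end{definition}

This covers the partitions of \cite[Definition 2.16]{AFM23}. Indeed, \eqref{E:blocks} is part of that definition. Admissibility there provides boxes $B_I\supseteq X_I$ and $B_J\supseteq X_J$ with $0<\diam(B_I)\leq\sadm\dist(B_I,B_J)$, which implies admissibility in our sense.

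\subsection{The main result}

\begin{theorem}\label{T:main}
In the setting of Definitions~\ref{D:V} and~\ref{D:points}, let $\varphi$ satisfy Assumption~\ref{A:phi}, and let $\bs S$ be the matrix from Definition~\ref{D:matrix}. There is a constant $\sexp>0$, depending only on $d$, $k$ and $\sadm$, such that the following statements hold for every $r\in\N$.
\begin{enumerate}
\item Every admissible pair $(I,J)$ satisfies
\begin{equation*}
s_{r+1}(\bs S|_{I\times J})\leq6\exp(-\sexp r^{1/d})\|\bs S\|_2.
\end{equation*}
\item Let $\BP$ be a sparse hierarchical block partition, and suppose that $1\leq\Ccard N^{\scard}\hmin^d$ with constants $\Ccard,\scard\geq1$. Then there is a matrix $\bs M\in\Hm(\BP,r)$ with
\begin{equation*}
\|\bs S-\bs M\|_2\leq C\ln(N)N^{\scard(2k-d)/d}\exp(-\sexp r^{1/d}),
\end{equation*}
where $C$ depends only on $d$, $k$, $(\sigma_l)_l$, $\Ccard$ and $C_{\BP}$.
\end{enumerate}
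\end{theorem}

The condition on $\hmin$ in (2) is among the hypotheses of \cite[Theorem 2.18]{AFM23}. That theorem asserts the bound $C\ln(N)N^{\scard(3k-d)/d}\exp(-\sexp r^{1/(d+1)})$, and it follows from (2) because $N,r\geq1$. We make no claim that the exponent $1/d$ is optimal.

\section{Proof of main results}\label{S:proof}

\subsection{The native space and a product estimate}

We write
\begin{equation*}
|v|_{l,\Omega}^2:=\sum_{|\alpha|=l}\frac{l!}{\alpha!}\|\D^\alpha v\|_{L^2(\Omega)}^2=\sum_{i_1,\dots,i_l=1}^d\|\partial_{i_1}\cdots\partial_{i_l}v\|_{L^2(\Omega)}^2,
\end{equation*}
so that $|v|_{a,\Omega}^2=\sum_l\sigma_l|v|_{l,\Omega}^2$. The three textbook facts are these (see, e.g., \cite[Chapter 1]{Maz11}):
\begin{itemize}
\item[(F1)] A locally integrable function whose weak derivatives of order $k$ lie in $L^2(\R^d)$ belongs to $H^k_{\mathrm{loc}}(\R^d)$.
\item[(F2)] The space $C_0^\infty(\R^d)$ is dense in $H^k(\R^d)$. Since $k>d/2$, the latter embeds continuously into the bounded continuous functions.
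\item[(F3)] If $T$ is a cube of side length $H$ and $v\in H^1(T)$ has mean zero, then $\|v\|_{L^2(T)}\leq H\|\nabla v\|_{L^2(T)}$. (Expansion in cosines gives the constant $H/\pi$.)
\end{itemize}
In particular, every $v\in V$ is continuous, and $\psi v\in H^k(\R^d)\subseteq V$ for all $\psi\in C_0^\infty(\R^d)$.

For a cube $T$ of side length $H$ and $\psi\in C^\infty(\R^d)$, we use the scale-invariant norm
\begin{equation*}
[\psi]_T:=\max_{|\alpha|\leq k}H^{|\alpha|}\|\D^\alpha\psi\|_{L^\infty(T)}.
\end{equation*}
The next estimate will be applied twice, first on large cubes and then on small ones.

\begin{lemma}\label{L:product}
Let $T$ be a cube of side length $H$, let $0\leq m\leq l\leq k$, and let $v\in H^k(T)$ satisfy $\int_T\D^\beta v\dx=0$ for all $|\beta|<m$. Then, for all $\psi\in C^\infty(\R^d)$,
\begin{equation*}
|\psi v|_{l,T}\lesssim[\psi]_T\sum_{j=m}^lH^{j-l}|v|_{j,T}.
\end{equation*}
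\end{lemma}

\begin{proof}
Leibniz' rule gives this bound with the sum starting at $j=0$. For $j<m$, applying (F3) to each derivative of order $j$ yields $|v|_{j,T}\leq H|v|_{j+1,T}$. Hence every summand with $j<m$ is at most the one with $j=m$.
\end{proof}

\subsection{The energy representation of the inverse matrix}\label{S:rep}

\begin{lemma}\label{L:rep}
Let $\bs c\in\bs C$, $p\in P$ and $u:=\sum_n\bs c_n\varphi(\cdot-x_n)+p\in V$. Then $a(u,v)=\ip{\bs c}{E_Nv}$ for all $v\in V$.
\end{lemma}

\begin{proof}
We may take $p=0$. For $v\in C_0^\infty(\R^d)$, the claim is Assumption~\ref{A:phi}(1) after integration by parts, because $\sum_{|\alpha|=l}(l!/\alpha!)\D^{2\alpha}=\Delta^l$. By (F2), it extends to $v\in H^k(\R^d)$.

Now let $v\in V$. Put $T_R:=(-R,R)^d$, with $R\geq1$ so large that $T_R$ contains all $x_n$, and fix $\kappa\in C_0^\infty(T_2)$ with $\kappa=1$ on $T_1$. Choose $p_R\in P$ such that $\int_{T_{2R}}\D^\beta(v-p_R)\dx=0$ for all $|\beta|<\kmin$. This is a triangular system with nonzero diagonal for the coefficients of $p_R$. Set
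\begin{equation*}
v_R:=\kappa(\cdot/R)(v-p_R)\in H^k(\R^d).
\end{equation*}
Lemma~\ref{L:product}, with $T=T_{2R}$ and $m=\kmin$, shows that $|v_R|_a$ is bounded independently of $R$. On $T_R$ we have $v-v_R=p_R$. Therefore $a(u,v_R)=\ip{\bs c}{E_Nv_R}=\ip{\bs c}{E_Nv}$, and
\begin{equation*}
|a(u,v)-\ip{\bs c}{E_Nv}|=|a(u,v-v_R)|\leq|u|_{a,\R^d\setminus T_R}\,(|v|_a+|v_R|_a)\longrightarrow0\qquad(R\to\infty).\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{L:S}
The interpolation matrix is invertible, and there is a linear map $\R^N\to V$, $\bs y\mapsto u_{\bs y}$, with
\begin{equation}\label{E:energy}
E_Nu_{\bs y}=\bs y,\qquad\qquad a(u_{\bs y},v)=\ip{\bs S\bs y}{E_Nv}\quad\text{for all }v\in V.
\end{equation}
The matrix $\bs S$ is symmetric, and $\|\bs S\|_2\lesssim(\sum_l\sigma_l)\,h^{d-2k}$ with $h:=\min\{\hmin,1\}$.
\end{lemma}

\begin{proof}
The equations $\bs A\bs c+\bs B^T\bs b=\bs y$ and $\bs B\bs c=\bs 0$ say that $u:=\sum_n\bs c_n\varphi(\cdot-x_n)+\sum_j\bs b_j\pi_j$ satisfies $E_Nu=\bs y$ and that $\bs c\in\bs C$. If $\bs y=\bs 0$, then Lemma~\ref{L:rep} gives $a(u,u)=0$, and hence $\ip{\bs c}{E_Nv}=a(u,v)=0$ for all $v\in V$. As $E_N$ maps $C_0^\infty(\R^d)$ onto $\R^N$, we get $\bs c=\bs 0$, and then $\bs b=\bs 0$ by Definition~\ref{D:points}. So the matrix is invertible. For general $\bs y$ we have $\bs c=\bs S\bs y$, and \eqref{E:energy} holds for $u_{\bs y}:=u$ by Lemma~\ref{L:rep}.

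From \eqref{E:energy} we obtain $\ip{\bs S\bs y}{\bs z}=a(u_{\bs y},u_{\bs z})$, so $\bs S$ is symmetric and positive semi-definite. Fix a smooth function $\lambda$ with compact support in the open unit ball and $\lambda(0)=1$. The function $v:=\sum_n\bs y_n\lambda((\cdot-x_n)/h)$ has $E_Nv=\bs y$, whence $|u_{\bs y}|_a^2=a(u_{\bs y},v)\leq|u_{\bs y}|_a|v|_a$. Its summands have disjoint supports, so
\begin{equation*}
\ip{\bs S\bs y}{\bs y}=|u_{\bs y}|_a^2\leq|v|_a^2=\|\bs y\|_2^2\sum_{l=\kmin}^k\sigma_lh^{d-2l}|\lambda|_{l,\R^d}^2\lesssim\Big(\sum_l\sigma_l\Big)h^{d-2k}\|\bs y\|_2^2.\qedhere
\end{equation*}
\end{proof}

\subsection{The exponential weight}

We come to the central step. The weight below changes by an exponentially large factor between the two clusters, but only by a factor close to $1$ on each cube of a grid.

\begin{lemma}\label{L:pos}
Let $q:=\lceil\sadm\rceil+2$. There is an $\varepsilon\in(0,1]$, depending only on $d$ and $k$, with the following property. For every admissible pair $(I,J)$ and every integer $L\geq1$, there are a subspace $Y\subseteq\R^N$ of codimension at most $(kqL)^d$ and a diagonal matrix $\bs W$, with diagonal entries $e^{2\varepsilon L}$ on $I$ and $1$ on $J$, such that
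\begin{equation*}
\forall\bs y\in Y:\qquad\ip{\bs S\bs y}{\bs W\bs y}\geq0.
\end{equation*}
\end{lemma}

\begin{proof}
Let $\delta:=\dist(X_I,X_J)>0$. Mollify the indicator function of the $\delta/2$-neighbourhood of $X_I$ with a standard mollifier of radius $\delta/4$. This gives $\chi\in C_0^\infty(\R^d)$ with
\begin{equation*}
\chi=1\text{ on }X_I,\qquad\chi=0\text{ on }X_J,\qquad\|\D^\alpha\chi\|_{L^\infty(\R^d)}\lesssim\delta^{-|\alpha|}\quad(|\alpha|\leq k).
\end{equation*}
By admissibility, the support of $\chi$ lies in a cube $Q$ of side length $q\delta$. Divide $Q$ into $(qL)^d$ cubes $T$ of side length $H:=\delta/L$. With $\varepsilon\in(0,1]$ still to be chosen, define $w:=\exp(2\varepsilon L\chi)$, $\bs W:=\mathrm{diag}(E_Nw)$ and
\begin{equation*}
Y:=\Big\{\bs y\in\R^N\,\Big|\,\int_T\D^\beta u_{\bs y}\dx=0\text{ for all these cubes }T\text{ and all }|\beta|<k\Big\}.
\end{equation*}
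There are at most $k^d$ multi-indices with $|\beta|<k$, which gives the bound on the codimension.

Let $\bs y\in Y$ and $u:=u_{\bs y}$. On a cube $T$ with centre $x_T$, write
\begin{equation*}
w=w(x_T)(1+\psi),\qquad\psi:=e^\theta-1,\qquad\theta:=2\varepsilon L(\chi-\chi(x_T)).
\end{equation*}
On $T$ we have $|\theta|\lesssim\varepsilon LH/\delta=\varepsilon$, and $H^{|\alpha|}|\D^\alpha\theta|\lesssim\varepsilon L^{1-|\alpha|}\leq\varepsilon$ for $1\leq|\alpha|\leq k$. For $\alpha\neq0$, the derivative $\D^\alpha\psi$ is $e^\theta$ times a sum of nonempty products of derivatives of $\theta$ whose orders add up to $|\alpha|$. Since $\varepsilon\leq1$, it follows that $[\psi]_T\lesssim\varepsilon$. Lemma~\ref{L:product} with $m=l$ now yields a constant $C_0=C_0(d,k)\geq1$ such that
\begin{equation*}
|\psi u|_{l,T}\leq C_0\,\varepsilon\,|u|_{l,T}\qquad(0\leq l\leq k).
\end{equation*}
We choose $\varepsilon:=1/C_0$. Then $|\psi u|_{a,T}\leq|u|_{a,T}$, and the Cauchy--Schwarz inequality gives
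\begin{equation*}
a_T(u,wu)=w(x_T)\big(|u|_{a,T}^2+a_T(u,\psi u)\big)\geq0.
\end{equation*}
Finally, $w-1\in C_0^\infty(Q)$, so $wu\in V$ may be inserted into \eqref{E:energy}. As $E_N(wu)=\bs W\bs y$, we conclude that
\begin{equation*}
\ip{\bs S\bs y}{\bs W\bs y}=a(u,wu)=|u|_{a,\R^d\setminus Q}^2+\sum_Ta_T(u,wu)\geq0.\qedhere
\end{equation*}
\end{proof}

\subsection{From positivity to singular values}

The remaining step is linear algebra. It uses no property of $\bs S$ other than symmetry.

\begin{lemma}\label{L:svd}
Let $I,J\subseteq\{1,\dots,N\}$ be nonempty and disjoint, let $t>0$, and let $\bs W$ be a diagonal matrix with diagonal entries $t^2$ on $I$ and $1$ on $J$. If $\ip{\bs S\bs y}{\bs W\bs y}\geq0$ for all $\bs y$ in a subspace $Y\subseteq\R^N$ of codimension at most $r$, then
\begin{equation*}
s_{r+1}(\bs S|_{I\times J})\leq\frac{2}{t+t^{-1}}\|\bs S\|_2.
\end{equation*}
\end{lemma}

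\begin{proof}
Abbreviate $s_i:=s_i(\bs S|_{I\times J})$. We may assume $s_{r+1}>0$. Let $\bs f_1,\dots,\bs f_{r+1}\in\R^I$ and $\bs g_1,\dots,\bs g_{r+1}\in\R^J$ be the leading left and right singular vectors, extended by zero to $\R^N$. Both families are orthonormal, and $\ip{\bs S\bs g_i}{\bs f_j}=s_i\delta_{ij}$. For $z\in\R^{r+1}$, put
\begin{equation*}
\bs f:=\sum_iz_i\bs f_i,\qquad\bs g:=\sum_iz_i\bs g_i,\qquad\bs y:=\bs g-t^{-1}\bs f.
\end{equation*}
The requirement $\bs y\in Y$ amounts to at most $r$ homogeneous linear equations for $z$, so it is met by some $z$ with $\|z\|_2=1$. Then $\|\bs f\|_2=\|\bs g\|_2=1$ and $\ip{\bs S\bs g}{\bs f}=\sum_is_iz_i^2\geq s_{r+1}$. Since $\bs W\bs y=\bs g-t\bs f$,
\begin{equation*}
0\leq\ip{\bs S\bs y}{\bs W\bs y}=\ip{\bs S\bs g}{\bs g}+\ip{\bs S\bs f}{\bs f}-(t+t^{-1})\ip{\bs S\bs g}{\bs f}\leq2\|\bs S\|_2-(t+t^{-1})s_{r+1}.\qedhere
\end{equation*}
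\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{T:main}]
Take $q$ and $\varepsilon$ from Lemma~\ref{L:pos}, and set $\sexp:=\varepsilon/(kq)$ and $L:=\lfloor r^{1/d}/(kq)\rfloor$, so that $(kqL)^d\leq r$. Let $(I,J)$ be admissible. If $L\geq1$, then Lemma~\ref{L:pos} and Lemma~\ref{L:svd} with $t=e^{\varepsilon L}$ give
\begin{equation*}
s_{r+1}(\bs S|_{I\times J})\leq2e^{-\varepsilon L}\|\bs S\|_2.
\end{equation*}
If $L=0$, this inequality is trivial. Because $\varepsilon L\geq\sexp r^{1/d}-1$ and $2e<6$, statement (1) follows.

For (2), let $\bs M|_{I\times J}$ be the singular value decomposition of $\bs S|_{I\times J}$ truncated after $r$ terms if $(I,J)\in\BP_{\mathrm{adm}}$, and let $\bs M$ agree with $\bs S$ on all other blocks. Then $\bs M\in\Hm(\BP,r)$, and the error on a truncated block is $s_{r+1}(\bs S|_{I\times J})$. By \eqref{E:blocks} and (1),
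\begin{equation*}
\|\bs S-\bs M\|_2\leq6\,C_{\BP}\ln(N)\exp(-\sexp r^{1/d})\|\bs S\|_2.
\end{equation*}
The number $h=\min\{\hmin,1\}$ satisfies $h^{-d}\leq\Ccard N^{\scard}$. As $2k>d$, Lemma~\ref{L:S} gives
\begin{equation*}
\|\bs S\|_2\lesssim\Big(\sum_l\sigma_l\Big)\big(\Ccard N^{\scard}\big)^{(2k-d)/d},
\end{equation*}
and (2) is proved.
\end{proof}

\begin{thebibliography}{FHKP24}

\bibitem[AFM23]{AFM23}
N.~Angleitner, M.~Faustmann, and J.~M. Melenk, \emph{$\Hm$-inverses for RBF interpolation}, Adv. Comput. Math. \textbf{49} (2023), no.~6, Article 85. Statements and numbering refer to the September 2021 version, arXiv:2109.05763.

\bibitem[Agm82]{Agm82}
S.~Agmon, \emph{Lectures on exponential decay of solutions of second-order elliptic equations}, Princeton University Press, 1982.

\bibitem[BH03]{BH03}
M.~Bebendorf and W.~Hackbusch, \emph{Existence of $\Hm$-matrix approximants to the inverse FE-matrix of elliptic operators with $L^\infty$-coefficients}, Numer. Math. \textbf{95} (2003), 1--28.

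\bibitem[CT73]{CT73}
J.~M. Combes and L.~Thomas, \emph{Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys. \textbf{34} (1973), 251--270.

\bibitem[Duc77]{Duc77}
J.~Duchon, \emph{Splines minimizing rotation-invariant semi-norms in Sobolev spaces}, Constructive theory of functions of several variables, Lecture Notes in Math., vol. 571, Springer, 1977, pp.~85--100.

\bibitem[FHKP24]{FHKP24}
P.~Freese, M.~Hauck, T.~Keil, and D.~Peterseim, \emph{A super-localized generalized finite element method}, Numer. Math. \textbf{156} (2024), 205--235.

\bibitem[FMP15]{FMP15}
M.~Faustmann, J.~M. Melenk, and D.~Praetorius, \emph{$\Hm$-matrix approximability of the inverses of FEM matrices}, Numer. Math. \textbf{131} (2015), 615--642.

\bibitem[Hac15]{Hac15}
W.~Hackbusch, \emph{Hierarchical matrices: algorithms and analysis}, Springer, 2015.

\bibitem[HMP26]{HMP26}
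M.~Hauck, C.~Ma, and D.~Peterseim, \emph{Local approximation of $A$-harmonic functions and the super-localization conjecture}, arXiv:2610.25230, 2026.

\bibitem[HNW10]{HNW10}
T.~Hangelbroek, F.~J. Narcowich, and J.~D. Ward, \emph{Kernel approximation on manifolds I: bounding the Lebesgue constant}, SIAM J. Math. Anal. \textbf{42} (2010), 1732--1760.

\bibitem[HZ17]{HZ17}
T.~Y. Hou and P.~Zhang, \emph{Sparse operator compression of higher-order elliptic operators with rough coefficients}, Res. Math. Sci. \textbf{4} (2017); arXiv:1708.02701.

\bibitem[LW00]{LW00}
P.~Li and J.~Wang, \emph{Counting dimensions of $L$-harmonic functions}, Ann. of Math. (2) \textbf{152} (2000), 645--658.

\bibitem[Ma26]{Ma26}
C.~Ma, \emph{A unified framework for multiscale spectral generalized FEMs and low-rank approximations to multiscale PDEs}, Found. Comput. Math. \textbf{26} (2026), 1699--1758; arXiv:2311.08761.

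\bibitem[Maz11]{Maz11}
V.~Maz'ya, \emph{Sobolev spaces with applications to elliptic partial differential equations}, 2nd ed., Springer, 2011.

\bibitem[MP14]{MP14}
A.~M{\aa}lqvist and D.~Peterseim, \emph{Localization of elliptic multiscale problems}, Math. Comp. \textbf{83} (2014), 2583--2603.

\bibitem[Wen05]{Wen05}
H.~Wendland, \emph{Scattered data approximation}, Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
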